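# PEAK RESOLUTION FOR THE ITERATED TRANSFORMATION KERNEL DENSITY ESTIMATOR

Claude

*Autonomous unpublished manuscript*

Nonasymptotic $L_1$ bounds are given for the $t$th iterate of the transformation kernel density estimator of Ruppert and Cline, computed with a symmetric, unimodal, Lipschitz kernel of compact support. For fixed $t$, the smoothing error is controlled by the total variation of $f^{1/t}$, rather than that of the density $f$. Over the unimodal densities on $[0,1]$ bounded by $R\ge3$, the smallest maximal risk obtainable with nonrandom bandwidths $h_1,\dots,h_t\le 1$ has exact order $\min\{1,(R^{1/t}/n)^{1/3}\}$, uniformly in $n$ and $R$. No ordinary kernel estimator, of any order, improves on the rate for $t=1$. For decreasing densities on $[0,1]$ and a common bandwidth $h$, a scalar recursion bounds the smoothing error from above and below; at a pole $x^{-\alpha}$ it gives the order $h^{1-\alpha^t}$. If the kernel has a nonnegative Fourier transform, $\lceil\log R\rceil$ iterations attain the minimax risk over the unimodal class up to a power of $\log R$.

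*AMS subject classifications.* Primary 62G07; secondary 62G20.

*Key words and phrases.* Bounded variation, $L_1$ risk, smoothed empirical distribution, spatial adaptation, unimodal density.

**1. Introduction.** Let $X_1,\dots,X_n$ be independent observations with density $f$, and write $K_h=K(\cdot/h)/h$. The kernel density estimator (KDE)

$$\hat f_1(x)=n^{-1}\sum_{i=1}^nK_{h_1}(x-X_i)$$

flattens every peak of $f$ that is narrower than $h_1$. Its $L_1$ bias is at most a constant times $h_1V(f)$, where $V$ denotes total variation [cf. Datta (1992)]. Over the class $\mathcal U(R)$ of unimodal densities on $[0,1]$ bounded by $R\ge3$, this leads to a risk of order $(R/n)^{1/3}$. The minimax risk is much smaller. Birgé (1987) showed that it lies between two constant multiples of $(\log R/n)^{1/3}$ when $\log R/n$ is small.

One remedy is to use the shape restriction, which gives minimax estimators [Birgé (1997)]. Others are to vary the bandwidth [Abramson (1982)] or to transform the data [Devroye and Györfi (1985); Wand, Marron and Ruppert (1991)].

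Ruppert and Cline (1994) proposed to transform with the current estimate of the distribution function, and to repeat. Their transformation kernel density estimator (TKDE) is

$$\hat f_k(x)=\hat f_{k-1}(x)\,n^{-1}\sum_{i=1}^nK_{h_k}\big(\hat F_{k-1}(x)-\hat F_{k-1}(X_i)\big),\qquad k=2,3,\dots,\tag{1.1}$$

where $\hat F_k(x)=\int_{-\infty}^x\hat f_k$. Hössjer and Ruppert (1995) (HR below) expanded $\hat f_t(x)$ for a fixed smooth $f$ with $f(x)>0$, and found that it behaves like a KDE with a kernel of order $2t$. From the powers of $f(x)$ in the denominators of the bias they inferred, in their Remark 4.5, that the TKDE should be good at estimating spikes. In such an expansion, however, every spike is eventually much wider than $h_1$.

We ask how high a peak $t$ iterations can resolve. It turns out (Theorem 3.1) that for fixed $t$, any density on $[0,1]$ and a common bandwidth $h\le1$,

$$E\|\hat f_t-f\|_1\le C\big\{hV(f^{1/t})+(nh)^{-1/2}\big\}.\tag{1.2}$$

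Here and below the kernel is symmetric, unimodal, Lipschitz and compactly supported. The $t$th root cannot be improved, even with unequal nonrandom bandwidths. Uniformly in $n$ and $R$ (Theorem 3.3),

$$\inf_{h_1,\dots,h_t\le1}\ \sup_{f\in\mathcal U(R)}E\|\hat f_t-f\|_1\asymp\min\big\{1,(R^{1/t}/n)^{1/3}\big\}.\tag{1.3}$$

Theorem 3.5 gives bounds for individual unimodal densities, with explicit dependence on $t$. When $K$ has a nonnegative Fourier transform, they show that $\lceil\log R\rceil$ iterations come within a factor $C(\log R)^6$ of Birgé's rate, although (1.1) makes no use of unimodality.

By contrast, a KDE of any order has maximal risk at least a constant times $\min\{1,(R/n)^{1/3}\}$ (Remark 4.2). The gain in (1.3) is therefore a nonlinear effect, distinct from the bias reduction described in HR. We know of no earlier bounds for the iterates (1.1) that quantify the dependence on peak height.

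Section 2 contains the assumptions and notation, Section 3 the results and Section 4 some remarks. The longer proofs are deferred to the Appendix.

**2. Regularity conditions and notation.** The following conditions are in force throughout.

ASSUMPTION 1. The observations are i.i.d., with law $P$ and density $f$.

ASSUMPTION 2. The kernel $K$ is a symmetric Lipschitz probability density, supported on $[-1,1]$ and nonincreasing on $[0,1]$.

ASSUMPTION 3. The bandwidths are nonrandom, and $h_k\le1$ for $k\ge2$.

As in HR, no boundary correction or renormalization is applied to (1.1). The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $K$ and $t$, unless stated otherwise.

Let $P_n$ be the empirical measure, $V(g;J)$ the variation of $g$ on an interval $J$, and $V(g)=V(g;\mathbb R)$. A function is identified with the measure of which it is the density, and $\|\nu\|_1=|\nu|(\mathbb R)$. We also use

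$$\|\nu\|_{(N)}=\sup\sum_{i=1}^N|\nu(J_i)|,$$

the supremum being over disjoint intervals [cf. Devroye and Lugosi (2001); Chan, Diakonikolas, Servedio and Sun (2014)]. This norm is not increased by a nondecreasing map, by restriction to an interval or by convolution with a probability density. For $h\le1$ put $\Delta_h=\|P_n-P\|_{(\lceil1/h\rceil)}$. By Lemma A.1,

$$E\Delta_h\le C(nh)^{-1/2}.\tag{2.1}$$

Put $\hat f_0\equiv1$ and $\hat F_0(x)=x$. Let $\pi_k$ and $\mu_k$ be the images of $P$ and $P_n$ under $\hat F_k$, and let $D_k=\hat F_k(\mathbb R)$. With $m_k=K_{h_k}*\mu_{k-1}$,

$$\hat f_k=\hat f_{k-1}\,m_k(\hat F_{k-1}),\qquad\hat F_k=T_k\circ\hat F_{k-1},\qquad T_k'=m_k\ \text{ on }D_{k-1}.$$

For $k\ge1$, $\hat f_k$ is continuous, compactly supported and positive at each observation. Its integral is at most 1, so $D_k\subset[0,1]$.

The transformations need not be one-to-one, but two facts make this harmless. First, for $q\ge0$ and an interval $J\subset D_k$,

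$$\int_{\hat F_k^{-1}(J)}\big|f-q(\hat F_k)\hat f_k\big|=|\pi_k-q|(J).\tag{2.2}$$

Indeed, a point with $\hat f_k>0$ shares its image with no other point, and $f-q(\hat F_k)\hat f_k\ge0$ at the remaining points, so there is no cancellation.

Second, let $\sigma$ be a function on an interval $J\subset D_{k-1}$, and let $S:T_k(J)\to J$ be a right inverse of $T_k$. Define $\sigma^\#=\sigma\circ S$ on $T_k(J)$ and $\sigma^\#=0$ elsewhere. Then $\sigma^\#$ is the density of the image of $\sigma m_k1_J$ under $T_k$. Since $S$ is increasing, $V(\Phi(\sigma^\#);T_k(J))\le V(\Phi(\sigma);J)$ for every function $\Phi$.

Fix $\delta\in(0,1)$ with $K(\delta)>0$. Given $h$, a *block* is an interval $B=[i\delta h,(i+1)\delta h]$ with $i$ an integer, and $B^*$ is its closed $h$-neighbourhood. Put

$$[\nu]_h=\sum_B\sup\{|\nu(J)|:J\subset B^*\text{ an interval}\}.$$

The function $K_h$ is a mixture, of total mass $K(0)/h$, of indicators of intervals. Hence

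$$\|\sigma\,(K_h*\nu)\|_1\le AK(0)[\nu]_h\quad\text{if }\sigma\ge0\text{ and }\int_B\sigma\le Ah\text{ for all }B.\tag{2.3}$$

The bounded overlap of the sets $B^*$ gives, with constants depending only on $K$,

$$[\nu]_h\le C\|\nu\|_1,\qquad[\mu_k-\pi_k]_h\le C\Delta_h.\tag{2.4}$$

The second inequality requires $h\le1$ and, when $k=0$, that $f$ be supported on an interval of length 1.

**3. The main results.** We begin with a bound that holds for every density.

THEOREM 3.1. *Let $h_1>0$, $h_2=\cdots=h_t=h\le1$ and $p_j=P((jh_1,(j+1)h_1])$. For every integrable $g\ge0$,*

$$E\|\hat f_t-f\|_1\le C\Big\{\|f-g\|_1+(h_1h^{t-1})^{1/t}V(g^{1/t})+h+(nh)^{-1/2}+\sum_j\min\big(p_j,\sqrt{p_j/n}\big)\Big\}.\tag{3.1}$$

If $f$ is supported on $[0,1]$ and $h_1=h$, then $V(f^{1/t})\ge2$ and the last sum is at most $C(nh)^{-1/2}$. This gives (1.2).

The proof rests on the next lemma, which says that one iteration exchanges a $j$th root for a $(j-1)$th root. It is proved in the Appendix.

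LEMMA 3.2. *Let $2\le j\le t$ and $h>0$. Let $\rho\ge0$ be integrable, with $v=V((1+\rho)^{1/j})<\infty$. There is a function $\sigma\ge0$, tending to 1 at $\pm\infty$, such that*

$$\int_B\sigma\le Ch\quad\text{for every block }B,\tag{3.2}$$

$$\|\rho-\sigma\,(K_h*\rho)\|_1\le Chv\tag{3.3}$$

*and*

$$V\big((1+\sigma)^{1/(j-1)}\big)\le Cv.\tag{3.4}$$

PROOF OF THEOREM 3.1. Multiply the data by $h/h_1$, rescale $f$ and $g$ accordingly, and replace $h_1$ by $h$. Neither side of (3.1) changes, so we may assume $h_1=h$. We may also assume $V(g^{1/t})<\infty$. Put $\Xi=\sum_{k=0}^{t-1}[\mu_k-\pi_k]_h$.

We construct integrable functions $\rho_k\ge0$, $k=0,\dots,t-1$, for which

$$e_k=\|\pi_k-\rho_k\|_1\quad\text{and}\quad v_k=V\big((1+\rho_k)^{1/(t-k)}\big)$$

satisfy

$$e_k+hv_k\le C\{\|f-g\|_1+hV(g^{1/t})+h+\Xi\}.\tag{3.5}$$

For $k=0$ take $\rho_0=g$, and note that $s\mapsto(1+s^t)^{1/t}$ is 1-Lipschitz.

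Given $\rho_{k-1}$, let $\sigma$ be supplied by Lemma 3.2 with $j=t-k+1$, and put $\rho_k=(\sigma|_{D_{k-1}})^\#$. The extension by zero adds two jumps, whose size is controlled by (3.4) because $\sigma$ tends to 1. Thus $v_k\le C(v_{k-1}+1)$. The measure $\pi_k-\rho_k$ is the image under $T_k$ of the restriction to $D_{k-1}$ of

$$\pi_{k-1}-\sigma m_k=(\pi_{k-1}-\rho_{k-1})+(\rho_{k-1}-\sigma K_h*\rho_{k-1})+\sigma K_h*(\rho_{k-1}-\mu_{k-1}).$$

By (2.3), (2.4), (3.2) and (3.3), $e_k\le C(e_{k-1}+hv_{k-1}+\Xi)$. This proves (3.5).

For the last iteration, use (2.2) and the inequality $\|\rho-K_h*\rho\|_1\le hV(\rho)$:

$$\|\hat f_t-f\|_1\le\|\pi_{t-1}-m_t\|_1\le2e_{t-1}+hv_{t-1}+C\Xi.$$

It remains to bound $E\Xi$. The terms with $k\ge1$ are covered by (2.1) and (2.4). The term with $k=0$ is at most $C\sum_j\sup_J|(P_n-P)(J)|$, where $J$ ranges over the subintervals of $(jh,(j+1)h]$. The $j$th supremum has mean at most $2p_j$. Its mean is also at most $C\sqrt{p_j/n}$, as follows by conditioning on the number of observations in the cell and applying Lemma A.1 with $N=1$. □

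THEOREM 3.3. *For all $n\ge1$ and $R\ge3$,*

$$c\min\big\{1,(R^{1/t}/n)^{1/3}\big\}\le\inf_{0<h_1,\dots,h_t\le1}\ \sup_{f\in\mathcal U(R)}E\|\hat f_t-f\|_1\le C\min\big\{1,(R^{1/t}/n)^{1/3}\big\}.$$

For the lower bound we must rule out resolving the peak with one very small bandwidth and smoothing the noise away afterwards. The following proposition, proved in the Appendix, shows that the noise stays.

PROPOSITION 3.4. *There are $c>0$ and $n_0$, depending only on $K$ and $t$, with the following property. Let $f$ be uniform on $[0,1]$, $n\ge n_0$ and $h_1,\dots,h_t\le1$. If $\underline h=\min_kh_k\le cn^{-1/3}$, then*

$$E\|\hat f_t-f\|_1\ge c\min\{1,(n\underline h)^{-1/2}\}.$$

Both proofs use the intervals $E_k=\hat F_k([0,1])$. When the sample lies in $[0,1]$ and all $h_k\le1$,

$$|E_k|\ge4^{-k}.\tag{3.6}$$

This holds because $|E_k|=\int_{E_{k-1}}m_k\ge\int_0^{|E_{k-1}|/2}K\ge|E_{k-1}|/4$.

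PROOF OF THEOREM 3.3. Put

$$b=(nR^{2/t})^{-1/3},\qquad\varepsilon=(R^{1/t}/n)^{1/3}=bR^{1/t}=(nb)^{-1/2}.$$

On $\mathcal U(R)$ we have $V(f^{1/t})\le2R^{1/t}$. The upper bound follows from (1.2) with $h=b$, together with $\|\hat f_t-f\|_1\le2$.

For the lower bound we may assume $R\le3n^t$, since the classes increase with $R$. Birgé's theorem for $\mathcal U(3)$ and the monotonicity of the minimax risk in $n$ give the lower bound $cn^{-1/3}$ for all $n$. We may therefore also assume that $R$, and hence $n$, exceeds any prescribed constant. If $\underline h\le b$, Proposition 3.4 now gives the result.

Suppose that $\underline h>b$. Let $w=c_1\varepsilon\le1/2$, with $c_1$ chosen below, and take

$$f=(1-w)1_{[0,1]}+(R/2)1_{[0,2w/R]}\in\mathcal U(R).\tag{3.7}$$

For large $R$ we have $w\ge\max(b,n^{-1/2})$. By Lemma A.1, the event $\|P_n-P\|_{(1)}\le Cw$ has probability at least $1/2$. On this event we claim that

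$$c|J|-Cw\le\mu_k(J)\le C|J|+Cw\quad\text{for all intervals }J\subset E_k,\quad k=0,\dots,t,\tag{3.8}$$

with constants that do not depend on $c_1$.

The claim is clear for $k=0$. Assume it for $k-1$, and let $A$ be a sufficiently large constant. If $h_k\ge Aw$, then (3.6) and (3.8) give $c\le m_k\le C$ on $E_{k-1}$. So $T_k$ is bi-Lipschitz there, and (3.8) is preserved.

If $h_k<Aw$, let $J'$ be the preimage of $J$ in $E_{k-1}$. The difference between $|J|=\int_{J'}m_k$ and $\mu_k(J)=\mu_{k-1}(J')$ is at most the $\mu_{k-1}$-mass within $h_k$ of the endpoints of $J'$. That mass is at most $Cw$, so (3.8) is again preserved.

By (3.8), $m_k\le C(1+w/h_k)\le Cw/b$ for each $k$. Hence $\hat f_t\le C(w/b)^t=Cc_1^tR$. Choose $c_1$ so that this is at most $R/4$. The error on $[0,2w/R]$ is then at least $w/2$, and the risk is at least $w/4$. □

We turn to individual densities. Let $f$ be unimodal and supported on $[0,1]$, possibly unbounded, with mode $x_0$. The function $G(s)=P([x_0-s,x_0+s])$ is concave, with $G(0)=0$ and $G(1)=1$. For $b>0$ define

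$$s_1(b)=b,\qquad s_{k+1}(b)=\frac{b\,s_k(b)}{G(s_k(b))},\qquad w_k(b)=G(s_k(b)).\tag{3.9}$$

By concavity, $s/G(s)$ is nondecreasing, and $w_1(b)\ge w_2(b)\ge\cdots\ge b$ when $b\le1$. With $\delta_0$ the unit mass at zero, put

$$\Gamma_t=\max_{0\le j\le t}\|(\delta_0-K)^{*j}\|_1\le2^t.$$

THEOREM 3.5. *Let $f$ be as above, let all bandwidths equal $h\le1/2$, and put $L=\log\min(1/h,\,2\sup f)$. With constants depending only on $K$, for all $n$ and $t$,*

$$E\|\hat f_t-f\|_1\le Cw_t(Ch)+Ct^4\Gamma_t^2\{hL+(nh)^{-1/2}\}.\tag{3.10}$$

*If $f$ is nonincreasing on $(0,1]$ and $x_0=0$, then also*

$$E\|\hat f_t-f\|_1\ge cw_t(ch)-C\{h+(nh)^{-1/2}\}.\tag{3.11}$$

The proof is in the Appendix.

COROLLARY 3.6. *Let all bandwidths equal $h$.*

(i) *Suppose that $K$ has a nonnegative Fourier transform, as the triangular kernel does. For $R\ge3$, $t=\lceil\log R\rceil$ and $h=\frac12(n\log^2R)^{-1/3}$,*

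$$\sup_{f\in\mathcal U(R)}E\|\hat f_t-f\|_1\le C(\log R)^6(\log R/n)^{1/3},$$

*where $C$ depends only on $K$.*

(ii) *Let $f_\alpha(x)=(1-\alpha)x^{-\alpha}$ on $(0,1]$, so that $f_0$ is uniform. Fix $0<\alpha<1$ and $t$, and put $\beta=1-\alpha^t$. As $n\to\infty$,*

$$\inf_{h\le1/2}\ \max_{f\in\{f_0,f_\alpha\}}E\|\hat f_t-f\|_1\asymp n^{-\beta/(2\beta+1)}.$$

(iii) *With $t=\lceil\log\log n/\log(1/\alpha)\rceil$ and $h=n^{-1/3}$, the risk at $f_\alpha$ is $O(n^{-1/3}\log^pn)$ for some $p=p(\alpha)$.*

PROOF. (i) By (3.9), $w_1\cdots w_t=b^tG(s_t)/s_t\le2Rb^t$. Thus $w_t(b)\le b(2R)^{1/t}$ for $b\le1$, and this is trivial for $b>1$.

Let $\varphi\ge0$ be the Fourier transform of $K$. The function $\delta_0-(\delta_0-K)^{*j}$ is supported on $[-j,j]$, and its transform lies between 0 and $\min(1,j\varphi)$. Its squared $L_2$ norm is therefore at most $j(2\pi)^{-1}\int\varphi=jK(0)$. The Cauchy–Schwarz inequality gives $\Gamma_t\le1+t\sqrt{2K(0)}$. Now apply (3.10).

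(ii) For $b\le1$, (3.9) gives $w_t(b)=b^\beta$ at $f_\alpha$ and $w_t(b)=b$ at $f_0$. The upper bound follows with $h=h_*=n^{-1/(2\beta+1)}$.

For the lower bound, let $A$ be a large constant. If $Ah_*\le h\le1/A$, use (3.11) at $f_\alpha$. If $h>1/A$, then $\hat f_t\le(AK(0))^t$, and the risk at $f_\alpha$ is bounded away from zero. If $h<Ah_*=o(n^{-1/3})$, use Proposition 3.4.

(iii) Here $\alpha^t\le1/\log n$, so $w_t(Ch)=O(h)$. Moreover $t^44^t$ is bounded by a power of $\log n$. □

**4. Further remarks.**

REMARK 4.1. Take $h_1=h$ in (3.1), and let $g$ be a step function close to $f$. It follows that, for fixed $t$, the conditions $h\to0$ and $nh\to\infty$ imply $E\|\hat f_t-f\|_1\to0$ for every density on the line.

REMARK 4.2. Linear estimators are known to lose efficiency when smoothness is spatially inhomogeneous [Donoho, Johnstone, Kerkyacharian and Picard (1996)]. Here is a direct argument for our class. Let $\tilde K$ be any integrable function, and suppose that $\tilde K*P_n$ has risk at most $\varepsilon$ on $\mathcal U(R)$.

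Let $u_b$ be the uniform density on $[0,b]$, and let $\zeta=P_n-P$ for a sample from $u_1$. For $b\le1/4$ and $\gamma=\min\{1,(nb)^{-1/2}\}$, second and fourth moments give

$$E\|u_b*\zeta\|_1\le A\gamma,\qquad E\|u_b*u_b*\zeta\|_1\ge\gamma/A,$$

with an absolute constant $A$. Put $w=4A^2\varepsilon$ and $b=2w/R$; we may assume $w\le1/4$. Jensen's inequality at $u_1$ and at (3.7) gives $\|\tilde K*u_b-u_b\|_1\le2\varepsilon/w$. Hence

$$\gamma/A\le E\|\tilde K*\zeta\|_1+(2\varepsilon/w)A\gamma\le2\varepsilon+\gamma/(2A),$$

which implies $\varepsilon\ge c\min\{1,(R/n)^{1/3}\}$.

For instance, no KDE with a nonrandom kernel is uniformly consistent on $\mathcal U(n)$. On the same class the second iterate attains the rate $n^{-1/6}$, and the fourth attains $n^{-1/4}$.

REMARK 4.3. Iteration also improves the bound for heavy tails. Let $f$ be bounded and unimodal, with $P(|X|>x)=O(x^{-\gamma})$ for some $0<\gamma<1$. Summation over dyadic shells bounds the last term of (3.1) by $O(n^{-1/2}+(nh_1)^{-\gamma/(1+\gamma)})$. Put

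$$\varepsilon=n^{-t/(3t-1+1/\gamma)},\qquad h=1/(n\varepsilon^2),\qquad h_1=\varepsilon^{-1-1/\gamma}/n.$$

Then the risk is $O(\varepsilon)$. The exponent increases from $\gamma/(2\gamma+1)$ at $t=1$ towards $1/3$. When $\gamma<(t-1)/(2t-1)$, this choice has $h_1\to\infty$: the first step covers the tails, and the later steps treat the centre as a spike. We do not claim that these rates are sharp.

REMARK 4.4. The $t$th root can be guessed from formula (4.5) of HR. If $f$ changes appreciably over a region of probability $w$, then $f^{(j)}$ is roughly $f\cdot(f/w)^j$, and their relative bias is roughly $(hf^{1/t}/w)^{2t}$. This is only a heuristic, since their expansion is not uniform in $f$. The proof of Theorem 3.3 confirms that a high spike whose mass is a small multiple of $hR^{1/t}$ remains unresolved.

REMARK 4.5. A fixed point of (3.9) satisfies $G(s)=b$. Near a mode, the TKDE therefore carries out, up to constants, an iterative search for a nearest neighbour radius, and $w_t$ is the mass of the window reached after $t$ steps. Klebanov (2018) proposed a fixed point iteration for the bandwidths of a variable KDE, without an analysis of its convergence.

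REMARK 4.6. We do not know whether the factor $(\log R)^6$ in Corollary 3.6(i) can be removed. Our bandwidths depend on $R$ or $\alpha$, and data-based choices are not treated.

## APPENDIX

Two lemmas are used repeatedly. The first is a standard chaining bound; for $\theta=1$ see Devroye and Lugosi (2001).

LEMMA A.1. *Let $N/n\le\theta\le1$. With an absolute constant $C$,*

$$E\sup\sum_{i=1}^N|(P_n-P)(J_i)|\le C\theta^{1/4}(N/n)^{1/2},$$

*where the supremum is over disjoint intervals with $\sum P(J_i)\le\theta$. In particular, $E\|P_n-P\|_{(N)}\le C(N/n)^{1/2}$ for all $N$.*

PROOF. We may take $P$ uniform on $[0,1]$. Subdivide the $J_i$ into at most $2N$ intervals of length at most $\theta/N$. Choose $l_*$ with $2^{-l_*}\le1/n<2^{1-l_*}$. Each interval is a disjoint union of at most two dyadic intervals of each length $2^{-l}\in[2^{-l_*},\theta/N]$, and at most two end pieces, each contained in a dyadic interval of length $2^{-l_*}$.

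By Hölder's inequality, the supremum is at most $(4N)^{3/4}$ times

$$\sum_l\Big(\sum_{|I|=2^{-l}}|(P_n-P)(I)|^4\Big)^{1/4}+\Big(\sum_{|I|=2^{-l_*}}(P_n(I)+P(I))^4\Big)^{1/4},$$

with $I$ dyadic. Each fourth power has mean at most $C(|I|/n)^2$. The display therefore has mean at most $C\sum_l2^{-l/4}n^{-1/2}\le C(\theta/N)^{1/4}n^{-1/2}$. The last assertion is trivial when $N>n$. □

LEMMA A.2. *Let $M=K_h*\nu$ for a locally finite measure $\nu\ge0$. Let $\Psi$ be concave, nondecreasing and continuously differentiable on $[0,\infty)$, with $\Psi(0)=0$. For every block $B$,*

$$V(\Psi(M);B)\le C\sup_B\Psi(M),$$

*where $C$ depends only on $K$.*

PROOF. Write $M=M_1+M_2+M_3$, corresponding to the parts of $\nu$ to the left of $B$, in $B$ and to the right of $B$. Concavity gives $|(\Psi(M))'|\le\sum_i\Psi'(M_i)|M_i'|$ almost everywhere.

The functions $M_1$ and $M_3$ are monotone on $B$, so each of their terms has integral at most $\sup_B\Psi(M)$. On $B$ we have $M_2\ge K(\delta)\nu(B)/h$ and $|M_2'|\le C\nu(B)/h^2$. The remaining term is therefore at most $C\Psi'(M_2)M_2/h\le C\Psi(M)/h$. □

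PROOF OF LEMMA 3.2. Put

$$r=1+\rho,\qquad a=r^{1/j},\qquad M=K_h*r,\qquad\sigma=\min(r/M,\,2r/a).$$

Since $\rho$ is integrable and of bounded variation, $\sigma\to1$ at $\pm\infty$. For every block,

$$M(y)\ge K(\delta)h^{-1}\int_Br,\qquad y\in B,\tag{A.1}$$

and this proves (3.2). Note also that

$$\rho-\sigma K_h*\rho=(r-\sigma M)+(\sigma-1).\tag{A.2}$$

Let $v_B=V(a;B^*)$, so that $\sum_Bv_B\le Cv$. It suffices to show that

$$h^{-1}\int_B\{|r-\sigma M|+|\sigma-1|\}+V\big((1+\sigma)^{1/(j-1)};B\big)\le Cv_B.\tag{A.3}$$

*Step 1. Blocks with $\sup_{B^*}r\le2\inf_{B^*}r$.* On such a block $r/M\le2\le2r/a$, so $\sigma=r/M$. Moreover,

$$V(M;B)\le V(r;B^*)\le2jv_B\inf_{B^*}r.$$

Hence $V(\sigma;B)$ and $\sup_B|\sigma-1|$ are at most $Cv_B$, and (A.3) follows.

*Step 2. The other blocks.* Let $a_B=\sup_{B^*}a\ge1$. Now $v_B\ge(1-2^{-1/j})a_B$, so it is enough to bound the left side of (A.3) by $C(a_B+v_B)$.

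By (3.2), $\int_B|\sigma-1|\le Ch$. The function $r-\sigma M$ lies between 0 and $r$, and vanishes unless $M<a/2$. If $M<a/2$ anywhere in $B$, then (A.1) gives $\int_Br\le Cha_B$. This bounds the integral in (A.3).

For the variation, note that $(1+\sigma)^{1/(j-1)}$ is a 1-Lipschitz function of

$$\sigma^{1/(j-1)}=H(a,M),\qquad H(a,M)=a\min(a/M,2)^{1/(j-1)}.$$

For $a\le a_B$ we have $|\partial H/\partial a|\le4$ and $|\partial H/\partial M|\le\Psi'(M)$, where

$$\Psi(z)=\int_0^z\min(2,a_B/s)^{j/(j-1)}\,ds\le Ca_B.$$

The function $\Psi$ is concave. Lemma A.2 therefore gives $V(H(a,M);B)\le4v_B+Ca_B$. □

PROOF OF PROPOSITION 3.4. Let $\theta$ be the reciprocal of a large integer, to be fixed at the end. The constants in Steps 2–4 do not depend on $\theta$.

*Step 1. Choice of a scale.* Put $b=\max\{\underline h,1/(\theta n)\}$. Take an even integer $N_0$ between $\theta^{2t+1}/(2b)$ and $\theta^{2t+1}/b$, and let $N_l=\theta^{-2l}N_0$, $l=0,\dots,t$. If the constant $c$ of the proposition is small enough and $n_0$ is large enough, such an $N_0$ exists and

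$$n^{1/3}/\theta\le N_l\le\theta^2n,\qquad\underline h\le\theta/N_l.$$

The $t+1$ intervals $(\theta/N_l,\,1/(\theta N_l))$ are disjoint, so one of them contains no bandwidth. Let $N$ be the corresponding $N_l$, and let $k$ be the first index with $h_k\le\theta/N$. Then $h_i\ge1/(\theta N)$ for $i<k$.

Put $\varepsilon=(N/n)^{1/2}$. We have $\varepsilon\le\theta$ and $1/N\le\theta\varepsilon$. It suffices to bound the risk below by a constant times $\varepsilon$.

*Step 2. The iterations before the $k$th.* Call a function *tame on $E_i$* if it vanishes off $E_i$, lies between $c$ and $C$ on $E_i$, and has variation at most $C$.

Suppose that $\rho_{i-1}$ is tame on $E_{i-1}$. By (3.6), $K_{h_i}*\rho_{i-1}\ge c$ on $E_{i-1}$. Hence $\sigma=\rho_{i-1}/(K_{h_i}*\rho_{i-1})$, taken as zero off $E_{i-1}$, is tame, and $\rho_i=(\sigma|_{E_{i-1}})^\#$ is tame on $E_i$. Whether $\nu$ stands for $\pi$ or for $\mu$, the measure $\nu_i-\rho_i$ is the image under $T_i$ of

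$$(\nu_{i-1}-\rho_{i-1})-\sigma K_{h_i}*(\mu_{i-1}-\rho_{i-1}).\tag{A.4}$$

Start from $\rho_0=1_{[0,1]}$ and use this construction for $i<k$. By (A.4), $e_i=\|\pi_i-\rho_i\|_1$ satisfies $e_0=0$ and $e_i\le C(e_{i-1}+\Delta_{h_i})$. Thus $Ee_{k-1}\le C\theta^{1/2}\varepsilon$.

*Step 3. The $k$th and later iterations.* Restart with $\rho_k=1_{E_k}$, and use the construction of Step 2 again for $i>k$. Put $d_i=\|\mu_i-\rho_i\|_{(N)}$ and $\zeta=\mu_{k-1}-\pi_{k-1}$. Then

$$d_k\le\|\mu_{k-1}-K_{h_k}*\mu_{k-1}\|_{(N)}\le2e_{k-1}+Ch_k+\|\zeta-K_{h_k}*\zeta\|_{(N)}.$$

Let $J_1,\dots,J_N$ be disjoint intervals and $|s|\le h_k$. The sets $J_i\setminus(J_i-s)$ are disjoint intervals of length at most $h_k$, and so are the sets $(J_i-s)\setminus J_i$. Each family has total $\pi_{k-1}$-mass at most $C\theta+e_{k-1}$.

On the event $e_{k-1}\le\theta^{1/4}\varepsilon$, the last norm is therefore at most twice the supremum in Lemma A.1, with $C\theta$ in place of $\theta$. By Markov's inequality, $d_k\le C\theta^{1/8}\varepsilon$ with probability at least $1-C\theta^{1/8}$.

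A tame $\sigma$ is, almost everywhere, a signed mixture of indicators of half-lines with total weight at most $V(\sigma)$. Hence $\|\sigma K_h*\nu\|_{(N)}\le V(\sigma)\|\nu\|_{(N)}$. By (A.4), $d_i\le Cd_{i-1}$ for $i>k$. Consequently

$$\Pr(d_t\le C\theta^{1/8}\varepsilon)\ge1-C\theta^{1/8}.\tag{A.5}$$

*Step 4. Conclusion.* Cut $[0,1]$ into equal intervals $I_1,\dots,I_N$. The function $q=\rho_t(\hat F_t)$ has supremum and variation at most $C$ on $[0,1]$. Since $\hat f_t$ is positive at the observations, almost surely

$$\sum_i\Big|P_n(I_i)-\int_{I_i}q\hat f_t\Big|\le d_t.$$

Replace $\hat f_t$ by $f=1$ and compare neighbouring intervals. This gives

$$W:=\sum_{i\le N/2}|P_n(I_{2i})-P_n(I_{2i-1})|\le d_t+C/N+C\|\hat f_t-f\|_1.$$

Each term of $W$ has second moment $2/(Nn)$ and fourth moment at most $C/(Nn)^2$. Hence $EW\ge c\varepsilon$ and $EW^2\le\varepsilon^2$. By the Paley–Zygmund inequality, $\Pr(W\ge c_1\varepsilon)\ge c_1$ for an absolute $c_1>0$. Combine this with (A.5) and $1/N\le\theta\varepsilon$, and take $\theta$ small. □

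For the rest of the Appendix all bandwidths equal $h\le1/2$, the density is supported on an interval of length 1, and $\Delta=\Delta_h$. *Constants now depend only on $K$.* The proof of Theorem 3.5 needs two local lemmas.

LEMMA A.3. *Let $Z$ be a bounded interval. Let $q\ge0$ satisfy $\sup_Zq+V(q;Z)\le v$ and $\int_Z|f-q\hat f_k|\le\varepsilon$. There is an interval $Z'\subset Z$, possibly empty, with*

$$P(Z\setminus Z')+\int_{Z'}|f-\hat f_{k+1}|\le C(\varepsilon+hv+\Delta).$$

PROOF. Let $J$ be the interior of $\hat F_k(Z)$. On $J$, let $\rho$ be $q$ composed with a right inverse of $\hat F_k$. Then $V(\rho;J)\le v$, and $|\pi_k-\rho|(J)\le\varepsilon$ by (2.2).

Let $J'$ consist of the points of $J$ farther than $h$ from its ends, and put $Z'=\hat F_k^{-1}(J')$. Then $P(Z\setminus Z')\le\varepsilon+2hv$. By (2.2)–(2.4),

$$\int_{Z'}|f-\hat f_{k+1}|=|\pi_k-K_h*\mu_k|(J')\le2\varepsilon+hv+C\Delta.\qquad\square$$

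LEMMA A.4. *Let $1\le k\le t$, and let $Z$ be an interval with $\int_Z|f-\hat f_k|\le\varepsilon$. Then*

$$\int_Z(f-\hat f_t)_+\le Ct^3\Gamma_t^2(\varepsilon+h+\Delta).$$

PROOF. Let $J$ be the interior of $\hat F_k(Z)$, and let $\nu$ be $\mu_k$ minus Lebesgue measure. Put $Q_j=T_{k+j}\circ\cdots\circ T_{k+1}$ and $\xi_j=Q_j'-1$, with $Q_0$ the identity. Thus $\hat f_{k+j}=\hat f_k\{1+\xi_j(\hat F_k)\}$.

Fix $y_0\in J$ farther than $2th$ from the ends of $J$. Define

$$U_j=\{y:|y-y_0|\le2(t-j)h\},\qquad\beta_j=\max_{i\le j}\sup_{U_i}|\xi_i|,\qquad\omega=h^{-1}\sup_{I\subset U_0}|\nu(I)|,$$

the last supremum being over intervals.

Suppose that $\beta_j\le1/2$ and $y\in U_{j+1}$. The function $z\mapsto K_h(Q_j(y)-Q_j(z))$ is unimodal, vanishes for $|z-y|\ge2h$, and integrates to 1 against $(1+\xi_j(z))\,dz$. Therefore

$$\begin{aligned}m_{k+j+1}(Q_j(y))-1&=\int K_h(Q_j(y)-Q_j(z))\{\nu(dz)-\xi_j(z)\,dz\}\\&=-K_h*\xi_j(y)+O(\omega+\beta_j^2).\end{aligned}$$

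Here unimodality bounds the integral against $\nu$, and the Lipschitz property of $K$ handles the other integral. Since $Q_{j+1}'=Q_j'\,m_{k+j+1}(Q_j)$,

$$\xi_{j+1}=(\delta_0-K_h)*\xi_j+O(\omega+\beta_j^2)\quad\text{on }U_{j+1}.$$

Iterating this relation from $\xi_0=0$ gives $\beta_{j+1}\le\Lambda(\omega+\beta_j^2)$, where $\Lambda=Ct\Gamma_t\ge1$.

If $\omega\le1/(4\Lambda^2)$, induction yields $\beta_j\le2\Lambda\omega\le1/2$ for all $j\le t-k$. Otherwise we use $\xi_j\ge-1$. In both cases,

$$(-\xi_{t-k}(y_0))_+\le4\Lambda^2\omega.$$

Now cut $J$ into $\lceil1/h\rceil$ cells of length at most $h$. A given cell meets $U_0$ only for $y_0$ in a set of measure at most $5th$. Since $|\pi_k-1|(J)\le\varepsilon$, it follows that $\int\omega\,dy_0\le5t(\varepsilon+\Delta)$. Hence

$$\int_Z(\hat f_k-\hat f_t)_+\le4th+20t\Lambda^2(\varepsilon+\Delta),$$

and adding $\varepsilon$ completes the proof. □

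PROOF OF THEOREM 3.5. Translate the mode to 0.

*Step 1. Shrinking windows at the mode.* Put

$$\ell_k=h/\hat f_{k-1}(0),\qquad I_k=[-\eta\ell_k,\eta\ell_k],\qquad I_0=\mathbb R.$$

Call iteration $k$ *active* if $G(\ell_k)\ge C_0(h+\Delta)$. The constants $\eta\le\delta/4$ and $C_0\ge8/\delta$ are chosen below. We claim that if iterations $1,\dots,k$ are active, then

$$\tfrac12\le\hat f_k/\hat f_k(0)\le2\ \text{ on }I_k,\qquad V(\log\hat f_k;I_k)\le1,\qquad[-8\ell_{k+1},8\ell_{k+1}]\subset I_k,\tag{A.6}$$

and

$$ch\,\ell_k/G(\ell_k)\le\ell_{k+1}\le Ch\,\ell_k/G(\ell_k).\tag{A.7}$$

Statement (A.6) is trivial for $k=0$. Assume it for $k-1$, and measure $y$ from $\hat F_{k-1}(0)$. The image of $I_k$ lies in $[-\delta h/2,\delta h/2]$. By the concavity of $G$,

$$\mu_{k-1}([-\delta h/2,\delta h/2])\ge\delta G(\ell_k)/4-\Delta,\qquad\mu_{k-1}([-2h,2h])\le4G(\ell_k)+\Delta.$$

On the image of $I_k$ we thus have $m_k\asymp G(\ell_k)/h$ and $|m_k'|\le CG(\ell_k)/h^2$, with constants independent of $\eta$ and $C_0$. This proves (A.7). It also shows that $|(\log m_k(\hat F_{k-1}))'|\le C_1/\ell_k$ on $I_k$.

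The radii $\ell_1,\dots,\ell_k$ decrease at least by a factor 2 at each step. Summing the derivative bounds gives $|(\log\hat f_k)'|\le2C_1/\ell_k$ on $I_k$. The choice $\eta\le1/(4C_1)$ yields the first two parts of (A.6). The third follows from (A.7) when $C_0$ is large enough.

Let $\kappa$ be the first inactive iteration, or $\kappa=t$ if all $t$ iterations are active. Since $s/G(s)$ is nondecreasing, (A.7) implies $s_\kappa(ch)\le\ell_\kappa\le s_\kappa(Ch)$, where we take $c\le1\le C$. Therefore

$$w_t(ch)\le G(\ell_\kappa)\le w_t(Ch)+C_0(h+\Delta).\tag{A.8}$$

*Step 2. The lower bound.* Suppose that $f$ vanishes on the negative axis. If all $t$ iterations are active, (A.6) and (A.7) give

$$\|\hat f_t-f\|_1\ge\int_{-\eta\ell_t}^0\hat f_t\ge\frac{\eta h\ell_t}{2\ell_{t+1}}\ge cG(\ell_t)\ge cw_t(ch).$$

Otherwise $w_t(ch)\le C_0(h+\Delta)$. In both cases $\|\hat f_t-f\|_1\ge cw_t(ch)-C(h+\Delta)$, and (3.11) follows from (2.1).

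*Step 3. Decomposition for the upper bound.* Since $\int\hat f_t\le1$, we have $\|\hat f_t-f\|_1\le2\int(f-\hat f_t)_+$. We treat $x>0$; the other side is symmetric. The interval $I_\kappa$ contributes at most $G(\ell_\kappa)$. Put

$$Z_0=[\eta h,1],\qquad Z_k=[\eta\ell_{k+1},\ \eta\ell_k-2\ell_{k+1}],\quad1\le k<\kappa.$$

By (A.6), (A.7) and the inequality $xf(x)\le G(x)$, each omitted interval $[\eta\ell_k-2\ell_{k+1},\eta\ell_k]$ has probability at most $Ch$.

If $\kappa=t$, apply Lemma A.3 on $Z_{t-1}$ with $q=f/\hat f_{t-1}$ and $\varepsilon=0$. By (A.6) and the monotonicity of $f$, we may take

$$v=Cf(\eta\ell_t)/\hat f_{t-1}(0)\le CG(\ell_t)/h.$$

So $Z_{t-1}$ contributes at most $C\{G(\ell_\kappa)+\Delta\}$.

*Step 4. The intervals $Z_k$ with $k<\kappa$ and $k\le t-2$.* Measure $y$ from $\hat F_k(0)$. Let $\rho=(f/\hat f_k)\circ\hat F_k^{-1}$ on $\hat F_k(I_k)$ and $\rho=0$ elsewhere. Put

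$$J=\hat F_k(Z_k),\qquad r=1+\rho,\qquad M=K_h*r,\qquad\sigma=r/M.$$

By (A.6), $J\subset[\eta h/2,\infty)$, and the $h$-neighbourhood of $J$ lies in $\hat F_k(I_k)$. Hence $K_h*\pi_k=K_h*\rho$ on $J$.

For $0<z<y$ we have $\rho(z)\ge\rho(y)/4$. It follows that $\sigma\le C$ on $J$ and that $\rho(y)\le4/y$. Also $\rho\le2\sup f$, because $\hat f_k(0)\ge1$. On $y>0$, $\rho$ is a nonincreasing function times a factor in $[1/2,2]$ whose logarithm has variation at most 1. Together with $K_h*\rho\le K(0)/h$, these facts give

$$V(\log r;[\eta h/2,\infty))\le CL,\qquad\sup\log M\le CL.\tag{A.9}$$

Consider a block with $B^*\subset[\eta h/2,\infty)$. Let $o_B$ be the oscillation of $\log r$ on $B^*$, and let $r_B=\inf_{B^*}r$. On $B$ we have $|\log\sigma|\le o_B$. Lemma A.2, with $\nu=(r-r_B)1_{B^*}$ and $\Psi(z)=\log(1+z/r_B)$, gives $V(\log M;B)\le Co_B$. By (A.9), the sum of the $o_B$ is at most $CL$.

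At most $C$ other blocks meet $J$. On each of them, Lemma A.2 with $\nu=\rho$ and $\Psi(z)=\log(1+z)$ gives $V(\log M;B)\le CL$. Since $\sigma\le C$ on $J$, we conclude that

$$\sup_J\sigma+V(\sigma;J)\le CL,\qquad\int_J|\sigma-1|\le ChL.$$

Identity (A.2) now yields

$$\int_{Z_k}\big|f-\sigma(\hat F_k)\hat f_{k+1}\big|=\int_J|\rho-\sigma m_{k+1}|\le\int_J|\sigma-1|+C\Delta\le C(hL+\Delta).$$

Apply Lemma A.3 to pass from $\hat f_{k+1}$ to $\hat f_{k+2}$, with $q=\sigma(\hat F_k)$. Then apply Lemma A.4 on the resulting subinterval to pass from $\hat f_{k+2}$ to $\hat f_t$. We obtain

$$\int_{Z_k}(f-\hat f_t)_+\le Ct^3\Gamma_t^2(hL+\Delta).$$

There are at most $t$ such intervals on each side of the mode. Adding the contributions of Step 3, and using (A.8) and (2.1), proves (3.10). □

## REFERENCES

ABRAMSON, I. S. (1982). On bandwidth variation in kernel estimates—a square root law. *Ann. Statist.* **10** 1217–1223.

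BIRGÉ, L. (1987). Estimating a density under order restrictions: nonasymptotic minimax risk. *Ann. Statist.* **15** 995–1012.

BIRGÉ, L. (1997). Estimation of unimodal densities without smoothness assumptions. *Ann. Statist.* **25** 970–981.

CHAN, S.-O., DIAKONIKOLAS, I., SERVEDIO, R. A. and SUN, X. (2014). Efficient density estimation via piecewise polynomial approximation. In *Proc. 46th ACM Symposium on Theory of Computing* 604–613.

DATTA, S. (1992). Some nonasymptotic bounds for $L_1$ density estimation using kernels. *Ann. Statist.* **20** 1658–1667.

DEVROYE, L. and GYÖRFI, L. (1985). *Nonparametric Density Estimation: The $L_1$ View.* Wiley, New York.

DEVROYE, L. and LUGOSI, G. (2001). *Combinatorial Methods in Density Estimation.* Springer, New York.

DONOHO, D. L., JOHNSTONE, I. M., KERKYACHARIAN, G. and PICARD, D. (1996). Density estimation by wavelet thresholding. *Ann. Statist.* **24** 508–539.

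HÖSSJER, O. and RUPPERT, D. (1995). Asymptotics for the transformation kernel density estimator. *Ann. Statist.* **23** 1198–1222.

KLEBANOV, I. (2018). Axiomatic approach to variable kernel density estimation. arXiv:1805.01729.

RUPPERT, D. and CLINE, D. B. H. (1994). Bias reduction in kernel density estimation by smoothed empirical transformations. *Ann. Statist.* **22** 185–210.

WAND, M. P., MARRON, J. S. and RUPPERT, D. (1991). Transformations in density estimation. *J. Amer. Statist. Assoc.* **86** 343–353.
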